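# Lower bounds for convex ordered median problems on networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalcsics, Nickel, Puerto and Tamir locate an ordered median of a network with $n$ nodes and $m$ edges by comparing $O(mn^2)$ candidate points, and their bound does not improve for the convex model. For all large $n$ and every $m\ge n$ we construct an unweighted network on which any linear or second-order cone formulation of the convex model, with the vector $\Lambda$ entering only the objective, has $\Omega((m-n+1)n^2/\log^{24}n)$ constraints. This bound is unconditional and tight up to a polylogarithmic factor. On trees $O(n\log n)$ inequalities suffice, so one cycle can raise the size from nearly linear to nearly quadratic. For trees with positive weights of ratio at most $W$, $W\ge2$, we also show that a smallest finite dominating set for the convex model has $\Theta(n^2\min\{n,\log nW\})$ points in the worst case.

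*Keywords:* Location theory; Finite dominating sets; Extended formulations; Lower bounds

## 1. Introduction

Ordered median functions give a common description of the median, center, centdian and $k$-centrum objectives, see Nickel and Puerto [12]. Kalcsics et al. [9] showed that the convex model can be solved in nearly linear time on trees and in rectilinear spaces of fixed dimension. On general networks, however, they enumerate $O(mn^2)$ points in $O(mn^2\log n)$ time, whether or not the model is convex. It is natural to ask whether convexity allows this enumeration to be replaced by a small convex program, as it does in the rectilinear case (Ogryczak and Tamir [14]). We determine the worst-case size of such a program, up to a polylogarithmic factor, for every $m\ge n$.

Let $G=(V,E)$ be a connected simple undirected graph with $n$ nodes, $m$ edges, positive edge lengths and node weights $w_v\ge0$. Write $A(G)$ for the continuum of points on its edges, $d$ for the shortest path distance, and
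$$\gamma:=m-n+1$$
for the number of independent cycles. For $x\in A(G)$ let $d_{(1)}(x)\le\dots\le d_{(n)}(x)$ be the sorted values $w_vd(x,v)$. An *ordered median* is a minimizer of
$$M_\Lambda(x):=\sum_{k=1}^n\lambda_kd_{(k)}(x).$$
We call $\Lambda$ *convex* if $0\le\lambda_1\le\dots\le\lambda_n$. Let $S_k(x)$ be the sum of the $k$ largest weighted distances. The functions $M_\Lambda$ with convex $\Lambda$ are exactly the non-negative combinations of $S_1,\dots,S_n$. In this paper a *finite dominating set* (FDS) is a finite set that contains an ordered median for each convex $\Lambda$.

A *formulation* of the convex model on $G$ consists of a convex set $Q$, a point $y(x)\in Q$ for each $x\in A(G)$, and an affine function $c_\Lambda$ for each convex $\Lambda$, such that
$$c_\Lambda(y(x))=M_\Lambda(x)\quad\text{for all }x,\qquad \min_Qc_\Lambda=\min_{A(G)}M_\Lambda .$$
This follows the notion of a relaxation in Chan et al. [5]. The set $Q$ may depend on the network in any way, but not on $\Lambda$. The formulation has *size* $K$ and *order* $s\ge1$ if $Q$ is defined by any number of linear equations and by $K$ constraints
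$$\pi_i(y)\in C_i,\qquad i=1,\dots,K,$$
where $\pi_i$ is affine and $C_i$ is a convex set with no chain of more than $s+1$ non-empty faces. Linear programs have order 1, second-order cone programs have order 2, and semidefinite programs with $s\times s$ blocks have order $s$ [17].

**Table 1.** Worst-case sizes for the convex model

| | From the FDS in [9] | Upper bound | Lower bound |
|---|---|---|---|
| Formulations, $\gamma\ge1$ | $O(mn^2)$ | $O((\gamma+\log n)n^2)$ $^a$ | $\Omega(\gamma n^2/\log^{24}n)$ $^b$ |
| Formulations, trees | $O(n^3)$ | $O(n\log n)$ $^a$ | |
| FDS, trees $^c$ | $O(n^3)$ | $O(n^2\min\{n,\log nW\})$ | $\Omega(n^2\min\{n,\log nW\})$ |

$^a$ Linear programs, non-negative weights. $^b$ Any fixed order, unit weights. $^c$ Positive weights of ratio at most $W$, where $W\ge2$.

The main result is the lower bound in the first row of Table 1. It also applies to recursions built from minima and non-negative combinations of linear forms in $\Lambda$, which include the enumeration in [9]. It is not a running time bound for arbitrary algorithms, and its constants are large. On the other hand it needs no complexity hypothesis, which matters now that the 3SUM and APSP hypotheses have been refuted [2].

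The closest lower bound we know in location theory is that of Puerto and Rodríguez-Chía [15], who ruled out polynomial dominating sets for the multifacility problem. A large FDS does not force a large formulation, as the last two rows of Table 1 show. Lower bounds on formulations go back to the covering argument of Yannakakis [19]. Kwan et al. [10] used it to obtain low-dimensional polytopes that need almost as many inequalities as they have vertices. Our pattern of optimal points is related to the unique disjointness pattern in Fiorini et al. [6], and our use of chains of faces comes from Averkov [3] and Saunderson [17].

The particular difficulty here is that $M_\Lambda$ is convex on each of the $O(mn)$ segments into which the bottleneck points cut the edges. We can therefore prescribe only an interval of optimal points in each segment, and must still show that a typical segment costs nearly $n$ constraints.

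Section 2 proves the lower bound for networks, and Section 3 gives formulations that nearly attain it. Dominating sets of trees are treated in Section 4. Logarithms are to base 2.

## 2. Bounding the size of a formulation on a general network

We first describe a pattern of optimal solutions that no small formulation can reproduce. We then build a network in which this pattern occurs.

### 2.1. Counting the constraints

Let $p_1,\dots,p_J$ be distinct primes. A *marking* is a function
$$h(\nu)=h_1(\nu)+\dots+h_J(\nu),\qquad \nu\in\mathbb Z,$$
where $h_j$ has period $p_j$ and takes values in $\{0,1\}$.

**Lemma 1.** *Let $N\le p_1\cdots p_J$ and $R\ge2$. Let $x(\nu,t)$, for integers $0\le\nu<N$ and $0\le t\le R$, be points of $A(G)$. Suppose that for every marking $h$ and every $\theta\in\{1,\dots,R-1\}$ there is a convex $\Lambda$ such that*

1. *if $h(\nu)=0$, then $x(\nu,t)$ is an ordered median exactly when $t\le\theta$;*
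2. *if $h(\nu)=1$, then $x(\nu,t)$ is an ordered median exactly when $t\ge\theta$.*

*Then every formulation of order $s$ has size*
$$K\ge\frac{N(R-1)}{2^{J+1}s(s+1)L^J},\qquad L:=(s+3)\log(N(R+1)+1)+2J.$$

**Proof.** Put $X=N(R+1)+1$. We may assume that $K\le X$. Write $b_i(\nu,t)=\pi_i(y(x(\nu,t)))$. For a set $Y$ of pairs $(\nu,t)$ let $F_i(Y)$ be the smallest face of $C_i$ containing $b_i(Y)$, with $F_i(\emptyset)=\emptyset$. Adding pairs one at a time, and only when the face grows, shows that $F_i(Y)=F_i(Y')$ for a subset $Y'$ with at most $s+1$ elements. So there are at most $X^{s+1}$ such faces for each $i$.

Let $\mathcal F$ be the family of all sets
$$\{\nu:\ b_i(\nu,t)\notin F_i(Y)\text{ for some }t\ge\theta\},\tag{1}$$
as $i$, $Y$ and $\theta$ vary. Then $|\mathcal F|\le X^{s+3}$.

*Choosing the marking:* We claim that some marking has the following two properties.

(a) At least $N/2^{J+1}$ indices $\nu\in\{0,\dots,N-1\}$ have $h(\nu)=0$.

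(b) A set $U\in\mathcal F$ containing no index with $h(\nu)=1$ contains at most $L^J$ indices with $h(\nu)=0$.

Choose the values of the $h_j$ on their residue classes as independent fair bits. For $U\in\mathcal F$ let
$$U^j=\{\nu\in U:\ h_l(\nu)=0\text{ for all }l\ne j\}.$$
Call the outcome *bad* if, for some $U$ and $j$, the set $U^j$ meets more than $L$ classes modulo $p_j$ and $h_j$ vanishes on $U^j$. Since $U^j$ does not depend on $h_j$, the probability of a bad outcome is at most $J|\mathcal F|2^{-L}\le2^{-J-1}$.

The expected number of indices with $h(\nu)=0$ is $N2^{-J}$, and bad outcomes contribute at most half of this. Hence some outcome that is not bad satisfies (a). For this outcome let $U$ be as in (b). Each $h_j$ vanishes on $U^j$, so $U^j$ meets at most $L$ classes modulo $p_j$. An index of $U$ with $h(\nu)=0$ belongs to every $U^j$, and (b) follows from the Chinese remainder theorem. We fix this marking.

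*Charging pairs to constraints:* Let $Y_\theta$ be the set of pairs $(\nu,t)$ that give ordered medians for the vector $\Lambda$ belonging to $h$ and $\theta$. It is non-empty by (a). We claim that whenever $h(\nu)=0$, some $i$ satisfies
$$b_i(\nu,\theta+1)\notin F_i(Y_\theta).\tag{2}$$

Let $\bar y$ be the average of the points $y(x(\nu',t))$ over $(\nu',t)\in Y_\theta$. It minimizes $c_\Lambda$ on $Q$. The smallest face of $C_i$ containing $\pi_i(\bar y)$ is $F_i(Y_\theta)$, so $\pi_i(\bar y)$ lies in its relative interior [16, Theorem 18.2]. If (2) failed for all $i$, then
$$\bar y+\varepsilon\bigl(\bar y-y(x(\nu,\theta+1))\bigr)$$
would belong to $Q$ for small $\varepsilon>0$. As $x(\nu,\theta+1)$ is not optimal, this point would have a smaller objective value than $\bar y$. This proves the claim.

Charge $(\nu,\theta)$ to one constraint $i$ satisfying (2). By (a), at least $N(R-1)/2^{J+1}$ pairs are charged.

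*Bounding the charge of a constraint:* Fix $i$. For an index $\nu$ with $h(\nu)=0$, the non-empty faces $F_i(\{(\nu,0),\dots,(\nu,t)\})$ increase with $t$, and the face for $t=\theta$ is contained in $F_i(Y_\theta)$. If $(\nu,\theta)$ is charged to $i$, this chain grows strictly from $\theta$ to $\theta+1$. Thus each $\nu$ occurs in at most $s$ pairs charged to $i$.

Next, the faces
$$D_\theta=F_i(\{(\nu,t):h(\nu)=1,\ t\ge\theta\})\subseteq F_i(Y_\theta)$$
decrease with $\theta$. They are all empty or all non-empty, so they take at most $s+1$ values. Let $D$ be one of these values, first attained at $\theta_0$, and let $U$ be the set (1) defined by $i$, $D$ and $\theta_0$. By the definition of $D_{\theta_0}$, no index of $U$ has $h(\nu)=1$. If $(\nu,\theta)$ is charged to $i$ and $D_\theta=D$, then $\nu\in U$ by (2). By (b), at most $(s+1)L^J$ different indices $\nu$ occur in the pairs charged to $i$.

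Each constraint is therefore charged at most $s(s+1)L^J$ times. □

### 2.2. Building the network

Let $r=2\rho+1$, with $\rho$ a positive integer, and let $\delta>0$. A *comb* is the list of $2r$ numbers
$$\xi+\delta\mu,\qquad \eta+\delta r\mu\qquad(\mu=-\rho,\dots,\rho),$$
viewed as functions of $\xi$ and $\eta$. Let $T_k$ be the sum of its $k$ largest members. For a residue $e$ modulo $r+1$, let $E_e$ be the sum of those $T_k$, $1\le k<2r$, with $k+1\equiv e$.

**Lemma 2.** *The following hold on the strip $|\xi-\eta|\le2\delta\rho^2$.*

1. *$T_1=\eta+\mathrm{const}$ and $T_{2r}=r(\xi+\eta)$.*
2. *$E_e$ is a multiple of $\eta$ plus a continuous piecewise linear function of $\xi-\eta$. The slope of this function rises by $1$ at each point $\delta\omega$ with $\omega$ an integer congruent to $e$ modulo $r+1$, and changes nowhere else.*
3. *If $\delta=1$ and $\xi-\eta$ is an integer, then*
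$$\sum_{k=1}^{2r}T_k=(r+\tfrac12)T_{2r}+\tfrac12(\xi-\eta)^2+\mathrm{const}.$$

**Proof.** On the strip $\eta+\delta r\rho\ge\xi+\delta\rho$, which gives $T_1$. The formula for $T_{2r}$ is immediate.

The members $\xi+\delta\mu$ and $\eta+\delta r\mu'$ cross when $\xi-\eta=\delta\omega$, where $\omega=r\mu'-\mu$. Each integer $\omega$ with $|\omega|\le\rho(r+1)$ arises from exactly one pair $(\mu,\mu')$. At the crossing the two members occupy places $k$ and $k+1$ from the top, where $k=r-\mu-\mu'$. In particular $\omega\equiv k+1\pmod{r+1}$. The slope of $T_k-k\eta$, as a function of $\xi-\eta$, is the number of $\xi$-members among the $k$ largest. The crossing raises this number by 1 for this $k$ and for no other. This proves part 2.

The sum in part 3 is $T_{2r}$ plus the sum of $\max\{a,b\}=(a+b+|a-b|)/2$ over all unordered pairs of members. The formula now follows from the identity
$$\sum_{\omega=-Z}^{Z}|z-\omega|=z^2+Z(Z+1)\qquad(z\in\mathbb Z,\ |z|\le Z).\tag{3}$$
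□

Let $q$ be a large integer, let $1\le\alpha\le q$, and put $R=2q$. Choose $J=24$ distinct primes $p_l$ in $[q^{1/8},2q^{1/8}]$. For a set $I$ of eight indices put $p_I=\prod_{l\in I}p_l$, so that $q\le p_I\le256q$. Let $\Gamma=4\binom{24}{8}$. All nodes will have weight 1. The lengths $\ell$, $H$ and $B$ are fixed below.

*The main edges:* Take nodes $a_i$ and $b_j$, $0\le i,j<\alpha$, and all edges $[a_i,b_j]$, each of length $\ell$. Denote by $(i,j,z)$ the point of $[a_i,b_j]$ at distance $(\ell+z)/2$ from $a_i$, and let
$$A_0:=\{(i,j,z):|z|\le2q\}.$$

*The hubs:* A *hub pair* with *offsets* $(\sigma_i)$ and $(\tau_j)$ consists of two new nodes. The first is joined to every $a_i$ by an edge of length $H+\sigma_i$. The second is joined to every $b_j$ by an edge of length $H-\tau_j$. Let $(a^*,b^*)$ be a hub pair with zero offsets. To *attach a comb* to a hub pair means to add leaves at distances $B+\delta\mu$ from its first node and leaves at distances $B+\delta r\mu$ from its second node, for $|\mu|\le\rho$.

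*The layers:* The remaining nodes form layers, each with its own base length $B$. From the farthest to the nearest they are as follows.

1. A leaf $g_1$ at distance $B+2q$ from $b^*$ and a leaf $g_2$ at distance $B$ from $a^*$.
2. A leaf $g_3$ at distance $B+2q$ from $a^*$ and a leaf $g_4$ at distance $B$ from $b^*$.
3. The $\Gamma$ *coarse combs*, each forming one layer. There is one for each set $I$ of eight indices and each choice of signs $\epsilon,\epsilon'\in\{-1,1\}$. It has $\delta=1$ and $r+1=2p_I$, and is attached to its own hub pair, with offsets
$$\sigma_i=\epsilon\,(2qi\bmod 2p_I),\qquad \tau_j=\epsilon'\,(2q\alpha j\bmod 2p_I).$$
4. The *fine comb*, with $\delta=1/R$ and $r+1=2R$, attached to $(a^*,b^*)$.
5. The interior nodes of a *return path* of length $2B$ from $a^*$ to $b^*$. They lie at distances $B+e/2$ from $a^*$ along this path, for $e=-2q,\dots,2q$.
6. Two *correcting leaves*, one at distance $B$ from each node of a further hub pair.

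The offsets of the last hub pair are specified in the proof of Lemma 4. They depend only on the sizes and offsets of the coarse combs, and are bounded by a polynomial in $q$.

Let $\Delta$ be the least integer bounding $2q$, the absolute values of all offsets, and the numbers $\delta r\rho$ of all combs. Put $\ell=10\Delta$ and $H=100\Delta$. Going from the nearest layer to the farthest, let the base lengths be $1000\Delta,2000\Delta,\dots$.

*Distances from $A_0$:* Let $x=(i,j,z)\in A_0$. Every edge incident with a node $a_{i'}$ or $b_{j'}$ has length at least $\ell$. So $d(x,a_i)=(\ell+z)/2$, and $d(x,a_{i'})\ge d(x,a_i)+9\Delta$ for $i'\ne i$. The same holds on the other side. Two offsets differ by at most $2\Delta$, and the return path is too long to be a shortcut. Hence the distances from $x$ to the two nodes of a hub pair are
$$\frac{\ell+z}2+H+\sigma_i\qquad\text{and}\qquad\frac{\ell-z}2+H-\tau_j.\tag{4}$$

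The distance from $x$ to a node of a layer is within $3\Delta$ of $\ell/2+H+B$, and every other node is within $2H$ of $x$. Thus, throughout $A_0$, the layers occupy consecutive blocks of the sorted list of distances, in the order given above.

The distances to the leaves of an attached comb form a comb with
$$\xi-\eta=z+\sigma_i+\tau_j,\qquad \xi+\eta=\sigma_i-\tau_j+\mathrm{const}.\tag{5}$$
For large $q$ we stay in the strip of Lemma 2. Indeed, $|\xi-\eta|\le6p_I\le2(p_I-1)^2$ for a coarse comb, and $|\xi-\eta|\le2q\le2(R-1)^2/R$ for the fine comb. Finally, the sum of the distances to the interior nodes of the return path is
$$P(z)=\mathrm{const}-\frac12\sum_{e=-2q}^{2q}|z+e|.\tag{6}$$
This concave function will cancel the curvature of the coarse combs.

### 2.3. Choosing the vector $\Lambda$

Let $\mathcal C$ be the convex cone of functions on $A_0$ of the form $M_\Lambda+\mathrm{const}$, with $\Lambda$ convex. Let $\mathcal L$ be the linear space $\mathcal C\cap(-\mathcal C)$.

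**Lemma 3.** *For every $\varphi\in\mathcal C$ there is a convex vector whose ordered medians in $A(G)$ are exactly the minimizers of $\varphi$ on $A_0$.*

**Proof.** We first show that $A_0$ is the set of minimizers of $S_1+S_3$. For all $x\in A(G)$,
$$S_1(x)+S_3(x)\ge2d(x,g_1)+d(x,g_2)+d(x,g_3)\ge d(g_1,g_2)+d(g_1,g_3).$$
The shortest paths from $a^*$ to $b^*$ are the paths $a^*,a_i,b_j,b^*$. On $A_0$ the four farthest nodes are $g_1,g_2,g_3,g_4$, in this order, so equality holds there.

Conversely, equality forces $x$ to lie on a path $a^*,a_i,b_j,b^*,g_1$, and it forces $d(x,g_3)\ge d(x,g_4)$ and $d(x,g_1)\ge d(x,g_2)$. Put $z=d(x,a^*)-d(x,b^*)$. The first of these inequalities gives $z\ge-2q$, which excludes the edge $[b^*,g_1]$. The second then gives $z\le2q$. Hence $x\in A_0$.

Now let $\varphi=M_\Lambda+\mathrm{const}$. Divide the edges into finitely many segments on which all $S_k$ are affine. For large $\kappa$, the division points minimizing $\kappa(S_1+S_3)+M_\Lambda$ are those that lie in $A_0$ and minimize $\varphi$ there. In each of these minimization problems an interior point of a segment is optimal exactly when both ends are. So the two sets of minimizers coincide. □

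For $(i,j,z)\in A_0$ define
$$u:=z+2qi+2q\alpha j.$$

**Lemma 4.**

1. *The functions $z$ and $P$ belong to $\mathcal L$, and the sums $T_k$ of the fine comb belong to $\mathcal C$.*
2. *If $\chi:\mathbb R\to\mathbb R$ is affine on each interval $[e,e+1]$, $e\in\mathbb Z$, and has period $2p_I$ for some $I$, then $\chi(u)\in\mathcal L$.*

**Proof.** If a sum of members of $\mathcal C$ is constant, then each summand belongs to $\mathcal L$. We construct such a sum.

Counting from the farthest node, let $k_1$, $k_2$ and $k_3$ be the places at which the coarse combs, the fine comb and the return path end. Put
$$\Phi=\sum_{k=5}^{k_1}S_k+\Gamma S_{k_3}.$$
By (4) and (5), the total distance to any layer other than the return path is independent of $z$, and is a function of $i$ plus a function of $j$. In particular $S_4$ and $S_{k_2}-S_{k_1}$ are constant. Each $S_k$ with $5\le k\le k_1$ is a sum of such totals and one sum $T_{k'}$ of a coarse comb.

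Let $z$ be an integer. By Lemma 2(3), each coarse comb contributes to $\Phi$ a multiple of layer totals, a constant, and the term $\frac12(z+\sigma_i+\tau_j)^2$. For the four combs with the same $I$, the latter terms add up to
$$2z^2+2\sigma_i^2+2\tau_j^2.$$
So the coarse combs contribute $\Gamma z^2/2$ and no other term involving $z$. By (3) and (6), $\Gamma S_{k_3}$ contributes $-\Gamma z^2/2$. Hence
$$\Phi=\beta_i+\beta'_j+\mathrm{const},\tag{7}$$
where $\beta_i$ and $\beta'_j$ are fixed polynomials in the sizes and offsets of the coarse combs. As $\Phi$ is affine in $z$ between consecutive integers, (7) holds on all of $A_0$.

Give the hub pair of the correcting leaves the offsets $\sigma_i=-\beta_i$ and $\tau_j=\beta'_j$. By (4), $S_{k_3+2}-S_{k_3}=-\beta_i-\beta'_j+\mathrm{const}$. Therefore
$$\sum_{k=5}^{k_1}S_k+(\Gamma-1)S_{k_3}+S_{k_3+2}$$
is constant on $A_0$. It follows that $S_4,\dots,S_{k_1}$, $S_{k_2}$ and $S_{k_3}$ belong to $\mathcal L$.

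Taking differences, $P$ and all sums $T_k$ of the coarse combs belong to $\mathcal L$. For the fine comb, $T_k=S_{k_2+k}-S_{k_2}\in\mathcal C$. By Lemma 2(1), the functions $\xi$ and $\eta$ of each coarse comb belong to $\mathcal L$. Averaging $\xi-\eta$ over the four choices of signs gives $z\in\mathcal L$. This proves part 1.

For part 2 take the coarse comb with index set $I$ and positive signs. There $\xi-\eta\equiv u\pmod{2p_I}$, so $\chi(u)=\chi(\xi-\eta)$. Let $\kappa_e$ be the change of slope of $\chi$ at the integers of class $e$ modulo $2p_I$. By Lemma 2(2), $\chi(\xi-\eta)-\sum_e\kappa_eE_e$ is affine in $(\xi,\eta)$ on the strip. Since $\xi$, $\eta$ and all $E_e$ belong to $\mathcal L$, so does $\chi(u)$. □

We can now verify the hypothesis of Lemma 1. Put $N=q\alpha^2\le q^3\le p_1\cdots p_{24}$. Each $\nu\in\{0,\dots,N-1\}$ has a unique expression $\nu=e+qi+q\alpha j$ with $0\le e<q$ and $0\le i,j<\alpha$. Let
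$$x(\nu,t):=(i,j,2e+t/R)\in A_0.$$
At this point $u=2\nu+t/R$.

*The target function:* Fix a marking $h$ and $\theta\in\{1,\dots,R-1\}$, and put $\vartheta=\theta/R$. We use a Chebyshev polynomial in the manner of Nisan and Szegedy [13]. Let $\mathsf T(a)=8a^4-8a^2+1$, so that $\mathsf T(\cos b)=\cos4b$, and define
$$f(\nu):=\bigl[\mathsf T\bigl(1-(1-\cos\tfrac\pi8)\,h(\nu)\bigr)\bigr]^2,\qquad\nu\in\mathbb Z.$$
Since $1-\cos\frac\pi8<\frac1{12}$ and $0\le h\le24$, the argument of $\mathsf T$ lies in $[-1,1]$. Hence $0\le f\le1$. Moreover $f(\nu)=1$ if $h(\nu)=0$, and $f(\nu)=0$ if $h(\nu)=1$. Being a polynomial of degree 8 in $h_1,\dots,h_{24}$, the function $f$ is a sum of functions with periods $p_I$.

Define a continuous function $\varphi\ge0$ on $\mathbb R$ by
$$\varphi(2\nu+a)=f(\nu)(a-\vartheta)^++(1-f(\nu))(\vartheta-a)^+,\qquad0\le a\le1,\tag{8}$$
and by linear interpolation on the intervals $[2\nu+1,2\nu+2]$. We claim that $\varphi(u)\in\mathcal C$.

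Write $\varphi=\chi+\psi$, where $\chi$ interpolates $\varphi$ linearly between consecutive integers. We have $\chi(2\nu)=\vartheta(1-f(\nu))$ and $\chi(2\nu+1)=(1-\vartheta)f(\nu)$. So $\chi$ is a sum of functions covered by Lemma 4(2), and $\chi(u)\in\mathcal L$.

The slope in (8) rises by exactly 1 at $\vartheta$, whatever the value of $f(\nu)$. Consequently $\psi$ has period 2, and $\psi(u)=\psi(z)$. Its changes of slope at $0$, $\vartheta$ and $1$ are $-(1-\vartheta)$, $1$ and $-\vartheta$.

The function $E_\theta$ of the fine comb belongs to $\mathcal C$ and depends only on $z$. Its slope rises by 1 at the points $z\equiv\vartheta\pmod2$ and changes nowhere else. Therefore the slope of
$$E_\theta-\psi+P/2$$
changes only at integers, by $\frac12-\vartheta$ at the even ones and by $\vartheta-\frac12$ at the odd ones. This function is thus an affine function of $z$ plus a function of period 2 that is affine between consecutive integers. It belongs to $\mathcal L$ by Lemma 4. As $P\in\mathcal L$, we obtain $\psi\in\mathcal C$, and the claim follows.

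The minimum of $\varphi(u)$ on $A_0$ is 0. By (8) and Lemma 3, the hypothesis of Lemma 1 holds. Every formulation of order $s$ therefore has size
$$\Omega\bigl(\alpha^2q^2/(s^{26}\log^{24}q)\bigr).\tag{9}$$

*Counting nodes and edges:* The network has at most $C_0q$ nodes, for an absolute constant $C_0$. It has $\Gamma+2$ hub pairs, so its number of independent cycles is
$$1+(\alpha-1)^2+(\Gamma+2)(2\alpha-2)\le1+(\Gamma+2)(\alpha^2-1).$$
Given $n$ and $m\ge n$, take $q=\lfloor n/C_0\rfloor$, and take the largest $\alpha\le q$ for which the right-hand side is at most $\gamma$. Since $1\le\gamma\le n^2$, we have $\alpha^2=\Omega(\gamma)$.

Add leaves at distance $\ell$ from $a_0$ until there are $n$ nodes. Then add edges longer than the diameter until there are $m$ edges. The new leaves are within $2H$ of every point of $A_0$, and the new edges create no new shortest path, so all the arguments above remain valid. Multiplying the lengths by a common denominator makes them polynomially bounded integers. From (9) we obtain the main result.

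**Theorem 5.** *For all sufficiently large $n$ and all $m$ with $n\le m\le\binom n2$, there is a network with $n$ nodes, $m$ edges, unit weights and integer lengths bounded by $n^{O(1)}$ on which every formulation of the convex model of order $s$ has size*
$$\Omega\!\left(\frac{(m-n+1)\,n^2}{s^{26}\log^{24}n}\right).$$

The theorem also restricts a class of algorithms, through the connection between dynamic and linear programming due to Martin et al. [11]. By a *recursion* we mean a finite sequence of steps, each of which computes a linear form in $\Lambda$, a non-negative combination of earlier values, or the minimum of two earlier values. The steps and their coefficients may depend on the network in any way, but not on $\Lambda$.

**Corollary 6.** *On the network of Theorem 5, a recursion whose last value is $\min M_\Lambda$ for every convex $\Lambda$ takes $\Omega(\gamma n^2/\log^{24}n)$ minima.*

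**Proof.** Suppose that it takes $t$ minima. Give the last step the multiplier 1 and work backwards, letting the multiplier of each other step be the total it receives. A combination passes its multiplier to its arguments, scaled by their coefficients. A minimum splits its multiplier into two non-negative parts, one for each argument.

The possible splits are described by linear equations and $2t$ inequalities. For each of them, add up the linear forms times their multipliers. The resulting coefficient vectors form a polytope $\Pi$. Backward substitution shows that $\Lambda\cdot v$ is at least the last value for every $v\in\Pi$, with equality when each minimum passes everything to its smaller argument. Thus $\min_{v\in\Pi}\Lambda\cdot v=\min M_\Lambda$ for every convex $\Lambda$.

The cone $D$ dual to the cone of convex vectors is defined by $n$ inequalities. Each vector $(d_{(1)}(x),\dots,d_{(n)}(x))$ lies in $\Pi+D$, since otherwise a separating functional would be a convex $\Lambda$ with $M_\Lambda(x)<\min M_\Lambda$. So our description of $\Pi+D$ is a linear formulation of size $2t+n$, and Theorem 5 applies. □

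The enumeration in [9] is a recursion with $O(mn^2)$ minima. For $m\ge2n$ it is therefore optimal in this class up to a polylogarithmic factor, even for unit weights and convex $\Lambda$.

## 3. Finding a formulation of nearly minimum size

The upper bound combines three known tools. These are the linear relaxation of sorting networks due to Goemans [8], the Helly property of subtrees as used by Francis et al. [7], and disjunctive programming [4]. The weights are now arbitrary and non-negative.

*Sorting by linear inequalities:* Take a sorting network with $O(n\log n)$ comparators [1]. Replace a comparator with inputs $a,b$ and outputs $a',b'$ by
$$a'+b'=a+b,\qquad b'\ge a,\qquad b'\ge b.$$
The true values of the network are feasible. For any feasible values and any numbers $\lambda,\lambda'$,
$$\min\{\lambda,\lambda'\}a'+\max\{\lambda,\lambda'\}b'\ge\lambda a+\lambda'b.$$
Send an arbitrary permutation of a convex $\Lambda$ through the true network, and apply this inequality at each comparator. The scalar product of $\Lambda$ with any feasible output is then seen to be at least the scalar product of the permuted vector with the input. In particular it is at least the scalar product of $\Lambda$ with the sorted input.

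*Trees:* Take variables $\mu_a\ge0$, $a\in V$, with sum 1, and put $z_v=\sum_a\mu_ad(a,v)$. Use $(w_vz_v)_{v\in V}$ as the input above, and minimize the scalar product of $\Lambda$ with the output.

A point $x$ on an edge is represented by the corresponding convex combination of the two ends, together with the true values of the sorting network. Its objective value is $M_\Lambda(x)$. Conversely, every feasible solution satisfies $z_v+z_{v'}\ge d(v,v')$. The subtrees $\{x:d(x,v)\le z_v\}$ therefore meet pairwise, and so have a common point $x$. The objective value is at least $M_\Lambda(x)$. We have obtained a formulation of size $O(n\log n)$.

*Networks with cycles:* Delete nodes of degree one as long as possible, and call what remains the *core*. The deleted edges form at most $n$ trees, each attached to the core at its root. Use the preceding system for each of these trees, with $\mu$ restricted to its nodes. It remains valid, because a node $v$ outside a tree with root $o$ has $z_v=z_o+d(o,v)$ and $d(x,v)=d(x,o)+d(o,v)$.

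The core is the union of at most $3\gamma$ paths, possibly closed, whose interior nodes have degree two in the core. Along such a path the distance to a node $v$ is the minimum of at most three functions. Two are affine and correspond to leaving the path at one of its ends. The third, present when $v$ lies on the path or in a tree attached to it, is an absolute value plus a constant. Each distance function thus has $O(1)$ pieces. Hence $O(\gamma n^2)$ points divide the core into segments on which all $M_\Lambda$ are affine.

Give each division point $x$ a non-negative variable with cost $M_\Lambda(x)$, and add the systems and objectives of all the trees. Replace their separate equations $\sum\mu_a=1$ by one equation saying that the variables of the division points and all the $\mu_a$ add up to 1. The tree systems are otherwise homogeneous, so each contributes at least its total mass times $\min M_\Lambda$. A point of the core is represented by the two ends of its segment, and a point of a tree as before. This proves the following theorem.

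**Theorem 7.** *For non-negative weights the convex model has a linear formulation of size $O((\gamma+\log n)n^2)$ on every network, and of size $O(n\log n)$ on every tree.*

We do not know whether semidefinite programs with large blocks can be substantially smaller, since Theorem 5 deteriorates as $s$ grows.

## 4. Finite dominating sets of a tree

On a tree the FDS of [9] has $O(n^3)$ points, and $O(n^2)$ points when the weights are equal. We now determine how many points the convex model needs when the weights are positive and $w_{\max}/w_{\min}\le W$. We use the fact that, for non-negative weights and convex $\Lambda$, the function $M_\Lambda$ is convex along every path of a tree [9, Lemma 4].

Let $O_k$ be the set of minimizers of $S_k$, the weighted analogue of Slater's $k$-centrum [18]. It is a closed subtree. Let $T^*$ be a subtree of minimum length that meets $O_1,\dots,O_n$. By convexity, moving from any point to the nearest point of $T^*$ increases no $S_k$. So $T^*$ contains an ordered median for every convex $\Lambda$.

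**Lemma 8.** *$T^*$ has at most $\min\{n,1+\log nW\}$ leaves.*

**Proof.** We may assume that $T^*$ is not a point. Let $x_1,\dots,x_L$ be its leaves. By minimality, $x_j$ is the only point of $T^*$ in some $O_{k_j}$. So $S_{k_j}$ has positive slope as we move from $x_j$ into $T^*$.

Choose $x'_j\in T^*\setminus\{x_j\}$ close to $x_j$ and interior to an edge, at a place where the order of the weighted distances is locally constant. Let $V_j$ be the set of nodes on the same side of $x'_j$ as $x_j$. The sets $V_j$ are non-empty and pairwise disjoint, so $L\le n$. Let $U_j$ consist of $k_j$ nodes with the largest weighted distances from $x'_j$, and let $r_j$ be the smallest of these distances. The positive slope means that
$$w(U_j\cap V_j)>w(U_j\setminus V_j).$$

Number the leaves so that $r_1\ge\dots\ge r_L$. If $i<j$ and $v\in U_i\cap V_i$, then
$$w_vd(x'_j,v)>w_vd(x'_i,v)\ge r_i\ge r_j,$$
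so $v\in U_j\setminus V_j$. Hence $w(U_j\cap V_j)>\sum_{i<j}w(U_i\cap V_i)$ for every $j$. The partial sums of these weights at least double at each step, which gives $2^{L-1}w_{\min}\le nw_{\max}$. □

A subtree with $L$ leaves is a union of at most $L$ paths. Along a path each distance function has at most two pieces, so $O(n^2)$ points divide the path into segments on which all $M_\Lambda$ are affine. These points form an FDS of size $O(Ln^2)$.

*A matching example:* Let $W\ge2$ and $\rho=\lfloor n/10\rfloor$. Join a node $o$ to nodes $u_1,\dots,u_L$ by edges of length $2\rho^2$, called *legs*, and give these nodes weight 1. Attach to $u_j$ a group of leaves of total weight $2^{j-1}$. We may use one leaf per group, with $L=\min\{\lfloor n/8\rfloor,1+\lfloor\log W\rfloor\}$. We may also use leaves of weight 1, with $L=\lfloor\log(n/8)\rfloor$. The better choice gives $L=\Omega(\min\{n,\log nW\})$.

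For $|\mu|\le\rho$, attach to $o$ a leaf of weight 2 at distance $(B+\mu)/2$ and a leaf of weight 1 at distance $B+(2\rho+1)\mu$. At distance $z$ from $o$ on any leg, their weighted distances form a comb with $\delta=1$ and $\xi-\eta=z$. Complete the tree to $n$ nodes with leaves of weight 1 at distance 1 from $o$.

Choose $B$, and then the lengths of the pendant edges of the groups $L,L-1,\dots,1$, successively large. We can thus ensure that on all legs the weighted distances decrease in the order group 1, …, group $L$, the comb, the other nodes.

Fix a leg $j<L$ and an integer $z_0$ with $0<z_0<2\rho^2$. If groups $1,\dots,j$ have $k'$ nodes in total, the slope of $S_{k'}$ on this leg is
$$\sum_{i<j}2^{i-1}-2^{j-1}=-1.$$
By Lemma 2(2), there is a place $k$ within the comb such that the slope of $S_k$ rises at $z_0$. Both one-sided slopes are positive, because group $L$ outweighs group $j$. Choose $\kappa$ strictly between them. Then $S_k+\kappa S_{k'}$ has a strict local minimum at this point of the leg, which by convexity is its only minimizer on the tree. Every FDS must therefore contain all of these $(L-1)(2\rho^2-1)$ points. Together with Lemma 8 this gives our last result.

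**Theorem 9.** *Let $W\ge2$. Over all trees with $n$ nodes and positive weights of ratio at most $W$, the worst-case size of a smallest finite dominating set for the convex model is $\Theta(n^2\min\{n,\log nW\})$.*

Thus $O(n^2\log n)$ candidates suffice when the weight ratio is polynomially bounded, while for exponential ratios the cubic size of the set in [9] cannot be reduced.
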